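# Nested Monotone Multiclass Network Equilibria Without Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

The convergence theory for nested monotone multiclass equilibrium problems assumes strong monotonicity, which makes the reaction of each inner class unique. We allow merely monotone classes and set-valued reactions, subject to a convexity condition that holds for every continuous monotone or strongly nested monotone operator. Under this condition, a recursive cutting-plane method converges for any number $m$ of classes and for continuous costs on compact convex sets. With semialgebraic data it needs $O(\log^m(1/\varepsilon))$ cost evaluations, where the constant depends on the instance. With piecewise affine costs on polytopes and fixed $m$, it yields an exact equilibrium in polynomial time. Without the convexity condition the problem is hard: affine nested monotone problems are polynomially solvable with two classes, but PPAD-hard with three.

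*Key words*: multiclass traffic network equilibrium; nested monotonicity; variational inequalities; cutting planes; computational complexity

## Introduction

When several classes of users share a congested network, Wardrop's conditions take the form of a variational inequality (Smith 1979, Dafermos 1980). Because the classes delay one another unequally, its operator is as a rule neither a gradient nor monotone, and convergence proofs must rest on some other structure.

One such structure was found by Cohen and Chaplais (1988). Order the classes, and require the cost of each class to be strongly monotone once the preceding classes have returned to equilibrium. Under this property, *strong nested monotonicity*, they proved the convergence of auxiliary problem algorithms. Marcotte and Wynter (2004) brought the property to traffic assignment. Their main result (Theorem 3.11) concerns two classes with Lipschitz, strongly nested monotone costs. It states that a mixed descent method, which equilibrates Class 1 exactly and performs an exact line search for Class 2, converges to the unique equilibrium. Their Corollary 4.4 covers costs that have the property with respect to arc flows only.

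The same hypothesis underlies multi-time-scale stochastic approximation, where rates are known for any number of levels (Shen and Chen 2022, Zeng and Doan 2024). The outermost level may be weakened (see, e.g., Chandak 2025). The inner levels, however, remain strongly monotone or contractive in these works, and Zeng and Doan name the loss of this assumption as an open direction. On the complexity side, Meunier and Pradeau (2014) need no nesting, and solve problems with costs affine in the total arc flow in polynomial time when the numbers of classes and of vertices are both fixed.

In this paper, strong monotonicity is removed at every level. In its place we assume *convex reactions* (Definition 2.3), which follows from the hypotheses of Marcotte and Wynter. For nested monotone operators on compact convex sets, we obtain the following.

- With convex reactions and continuous costs, a method that uses no exact subproblem solutions, line searches or monotonicity constants converges for any number $m$ of classes. Under a Hölder error bound, which semialgebraic data always satisfy, its number of cost evaluations is polylogarithmic in the accuracy (Theorem 3.7).
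- With convex reactions, piecewise affine costs on rational polytopes and fixed $m$, an exact equilibrium is computable in polynomial time, on networks of any size (Theorem 4.3).
- Without convex reactions, computing an equilibrium is PPAD-hard (Theorem 5.2). For affine costs and fixed $m$, strict monotonicity of the first and last classes is unnecessary, whereas giving it up for any one intermediate class makes the problem PPAD-hard (Corollary 5.3).

Several tools are borrowed. Cutting planes for monotone variational inequalities go back to Lüthi (1985). The certificates of §3 are those of Nemirovski et al. (2010), and are related to the method of Papadimitriou and Roughgarden (2008). They appear as expected variational inequalities in Zhang et al. (2025), whose Proposition 6.1 turns them into solutions under a global counterpart of our convexity condition. Anagnostides et al. (2025) discuss such averaging for monotone operators and treat the Minty condition. Nested search, one coordinate at a time, was used for piecewise linear contractions by Fearnley et al. (2020). Our contribution is to carry certificates through a hierarchy of inexact, set-valued reactions, and to identify where this becomes intractable.

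An example in §1 shows what goes wrong when the reaction is not unique. The hypotheses are introduced in §2, and the algorithm is analyzed in §3. Section 4 treats piecewise affine costs, §5 examines nonconvex reactions, and §6 concludes.

## 1. Drawbacks with Algorithms Requiring a Unique Reaction

Consider two parallel arcs and two classes, each with demand 2. Let $x_{ia}$ be the flow of class $i$ on arc $a$, and let $a'$ be the other arc, which meets $a$ at a junction. Take the costs
$$t_{1a}(x)=1+(x_{2a}-1)^3,\qquad t_{2a}(x)=x_{2a}+x_{1a'}.$$
Write $x_{11}=1+v$ and $x_{21}=1+w$, with $v,w\in[-1,1]$. The cost differences between Arcs 1 and 2 are $2w^3$ for Class 1 and $2(w-v)$ for Class 2. The Jacobian at $w=0$ shows that no positive rescaling of the two costs makes the operator monotone.

Class 1 reacts with $v=-\operatorname{sign}w$ when $w\ne0$, and with any $v$ when $w=0$. After this reaction, Class 2 faces the set-valued operator $2(w+\partial|w|)$, which is strongly monotone. The only equilibrium is $(v,w)=(0,0)$.

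The problem is thus hierarchical, but the merit function of the mixed descent method is not single valued at $w=0$. Moreover, every exact reaction to some $w\neq0$ has $|v|=1$, and so stays far from equilibrium however small $w$ is. On the other hand, the average of the reactions to $w$ and $-w$ is the equilibrium. The algorithm of §3 finds suitable averages in general.

## 2. Nested Monotonicity with Set-Valued Reactions

Let $\mathcal X_i\subset\mathbb R^{n_i}$ be the feasible set of class $i$, described by arc flows or by origin-destination (OD) flows. Put $\mathcal X=\prod_{i=1}^m\mathcal X_i$ and $n=\sum_i n_i$, and let $t=(t_1,\dots,t_m)$ be the cost operator. The symbols $x_{<i}$, $x_{\ge i}$ and $x_{>i}$ denote groups of class components.

**Assumption 2.1.** Each $\mathcal X_i$ is nonempty, compact and convex, and $t$ is continuous on $\mathcal X$. Units are chosen so that $\operatorname{diam}\mathcal X\le1$ and $\|t(x)\|\le1$.

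This assumption is in force throughout, although examples are written in whatever units are convenient. Define
$$g_i(x)=\max_{y\in\mathcal X_i}\langle t_i(x),x_i-y\rangle,\qquad G_i=g_1+\dots+g_i,\qquad G_0=0. \tag{1}$$
These gap functions are continuous and take values in $[0,1]$. The first $i$ classes are at equilibrium on the set $E_i=\{x\in\mathcal X:G_i(x)=0\}$, and $E_m$ is the set of equilibria. Their *reaction set* to the flows $p$ of the remaining classes is
$$R_i(p)=\{x\in E_i:x_{>i}=p\}.$$
It is nonempty, because a continuous variational inequality on a compact convex set has a solution (Hartman and Stampacchia 1966).

**Definition 2.2 (Nested Monotonicity).** The operator $t$ is *nested monotone* if, for each $i$,
$$\langle t_i(x)-t_i(x'),x_i-x_i'\rangle\ge0\qquad\text{for all }x,x'\in E_{i-1}\text{ with }x_{>i}=x'_{>i}. \tag{2}$$
Class $i$ is *strict* if the inequality is strict whenever $x_i\ne x_i'$. It is *strong* if the left side is at least $\mu\|x_i-x_i'\|^2$ for some constant $\mu>0$.

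Strong nested monotonicity is the case in which all classes are strong.

**Definition 2.3 (Convex Reactions).** The operator $t$ has *convex reactions* if, for each $i$ and each $p\in\prod_{j\ge i}\mathcal X_j$,

1. the set $R_{i-1}(p)$ is convex;
2. for every $y\in\mathcal X_i$, the function $x\mapsto\langle t_i(x),x_i-y\rangle$ is convex on $R_{i-1}(p)$.

Note that $x_i$ is constant on $R_{i-1}(p)$. Both conditions are automatic when this set is a single point, as it is for $i=1$.

**Proposition 2.4.** *The operator $t$ is nested monotone with convex reactions in each of the following cases.*

(a) *It is monotone, possibly after each $t_i$ is multiplied by a positive constant.*

(b) *It is nested monotone, and classes $1,\dots,m-1$ are strict.*

(c) *It is nested monotone, classes $2,\dots,m-1$ are strict, and $t_2,\dots,t_m$ are affine in $x_1$.*

(d) *It is partially nested monotone in the sense of Marcotte and Wynter. That is, $m=2$ and $t_i(x)=A^{\mathsf T}F_i(Ax_1,Ax_2)$, where $A$ aggregates OD flows into arc flows and $F$ is strongly nested monotone in the arc flows.*

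**Proof.** We use two facts. The solution set of a continuous monotone variational inequality is convex. Also, adding the equilibrium conditions at two points gives
$$g_j(x)=g_j(x')=0\ \Longrightarrow\ \langle t_j(x)-t_j(x'),x_j-x_j'\rangle\le0. \tag{3}$$

(a) Rescaling affects neither definition, so let $t$ be monotone. For $x,x'$ as in (2), the sum over $j\le i$ of the products in (3) is nonnegative, and its terms with $j<i$ are nonpositive. This proves (2).

The set $R_{i-1}(p)$ is convex by the first fact. If $x$ and $x'$ belong to it, then $\langle t(x)-t(x'),x-x'\rangle=0$ by (3) and monotonicity. For $\alpha\in[0,1]$, put $x^\alpha=\alpha x+(1-\alpha)x'$ and $t^\alpha=\alpha t(x)+(1-\alpha)t(x')$. Then, for every $z\in\mathcal X$,
$$\langle t^\alpha-t(z),x^\alpha-z\rangle=\alpha\langle t(x)-t(z),x-z\rangle+(1-\alpha)\langle t(x')-t(z),x'-z\rangle\ge0.$$
Obtain $z$ from $x^\alpha$ by replacing $x_i$ with $x_i+\sigma(y-x_i)$. Dividing by $\sigma$ and letting $\sigma\downarrow0$ gives $\langle t_i(x^\alpha),x_i-y\rangle\le\langle t_i^\alpha,x_i-y\rangle$, which is the second condition.

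(b), (c) If class $j$ is strict, (3) shows that all points of a set $R_j(p)$ have the same component $x_j$. Apply this for $j=i-1,i-2,\dots$ in turn. In case (b), $R_{i-1}(p)$ is a single point. In case (c), its points differ only in $x_1$. It is then the part of one convex set $R_1(\cdot)$ on which $\langle t_j(x),x_j-y\rangle\le0$ for all $2\le j<i$ and $y\in\mathcal X_j$. These functions, and the function in Definition 2.3, are affine in $x_1$.

(d) Inequality (2) is inherited from $F$, so $R_1(x_2)$ is convex. On this set $Ax_1$ is constant, and hence so is $t_2$. □

Cases (b) and (d) contain the hypotheses of Theorem 3.11 and Corollary 4.4 of Marcotte and Wynter. Case (c) contains the example of §1 and every affine nested monotone problem with two classes.

## 3. A Cutting-Plane Algorithm for the Multiclass Problem

We first introduce two moduli, which are used only in the analysis. Let $\nu(r)$ be the largest value of $\|t(x)-t(x')\|$ over $\|x-x'\|\le r$, and put $\psi(r)=r+\nu(r)$. Each of the functions $x\mapsto\langle t_i(x),x_i-y\rangle$, $g_i$ and $G_i$ changes by at most $\psi(r)$ when $x$ moves a distance $r$.

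An approximate reaction need not be close to an exact reaction to the same flows, as §1 shows. The second modulus therefore allows those flows to move, provided that they move in the same way for all the points considered.

**Definition 3.1 (Stability Modulus).** Let $1\le i\le m$ and $j\in\{i,i+1\}$. A *bundle* of type $(i,j)$ is a list of $2n+2$ points $x^k\in\mathcal X$ that have the same component $x_{\ge j}$. There is no restriction when $j=m+1$. The *defect* of the bundle is $\max_kG_{i-1}(x^k)$, and the distance between two bundles is $\max_k\|x^k-z^k\|$. We denote by $\omega(\tau)$ the largest distance, over all types, from a bundle of defect at most $\tau$ to the set of bundles of the same type and defect zero.

Shorter lists are completed by repetition. Bundles of a given type form a compact set, the defect is continuous, and it vanishes on copies of an equilibrium. Hence $\omega$, like $\psi$, is nondecreasing and tends to zero as $\tau\downarrow0$.

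**Lemma 3.2.** *Let $t$ be nested monotone. If $x_{>i}=x'_{>i}$, $G_{i-1}(x)\le\delta$ and $G_{i-1}(x')\le\delta$, then*
$$\langle t_i(x)-t_i(x'),x_i-x_i'\rangle\ge-4\psi(\omega(\delta)).$$

**Proof.** There are $z,z'\in E_{i-1}$ with $z_{>i}=z'_{>i}$, at distance at most $\omega(\delta)$ from $x$ and $x'$, respectively. They satisfy (2). Replacing $z,z'$ by $x,x'$ changes the product by at most $2\nu(\omega(\delta))+4\omega(\delta)$. □

Suppose that queries $u^k\in\mathcal X_i$ are answered by vectors $F^k$. A *$\delta$-certificate* is a finite family of queries, with weights $\lambda_k\ge0$ of sum one, such that
$$\sum_k\lambda_k\langle F^k,u^k-y\rangle\le\delta\qquad\text{for all }y\in\mathcal X_i. \tag{4}$$
The next lemma is known (see Nemirovski et al. 2010). We include the proof because it is reused in §4.

**Lemma 3.3.** *Let $\delta=2^{-\ell}$ for an integer $\ell\ge1$. Whatever the rule that produces the answers, if $\|F^k\|\le2$, then a $\delta$-certificate can be obtained from at most $2n_i(\ell+1)$ queries.*

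**Proof.** Work in the affine hull of $\mathcal X_i$, of dimension $d$. If an answer is orthogonal to this hull, that query alone is a certificate. This covers $d=0$.

Otherwise, start from $Q=\mathcal X_i$. Repeatedly query the center of gravity $u^k$ of $Q$, and intersect $Q$ with $\{y:\langle F^k,u^k-y\rangle\ge0\}$. Each cut leaves at most the fraction $1-1/e$ of the volume (Grünbaum 1960). Since $(1-1/e)^2<1/2$, after $2d(\ell+1)$ cuts we have
$$\operatorname{vol}Q<(\delta/2)^d\operatorname{vol}\mathcal X_i. \tag{5}$$
If some $y_0\in\mathcal X_i$ satisfied $\langle F^k,u^k-y_0\rangle>\delta$ for all $k$, then $Q$ would contain $y_0+(\delta/2)(\mathcal X_i-y_0)$, contrary to (5). Thus $\max_y\min_k\langle F^k,u^k-y\rangle\le\delta$, and the minimax theorem provides the weights. □

### 3.1. Nested Averaging Method

Fix points $c_i\in\mathcal X_i$. Given the flows $p$ of classes $i+1,\dots,m$ and a tolerance $\varepsilon\in(0,1/2]$, the procedure $\mathrm{Solve}_i(p,\varepsilon)$ seeks a point $x$ with $x_{>i}=p$ and $G_i(x)\le\varepsilon$. We set $\mathrm{Solve}_0(p,\varepsilon)=p$. For $i\ge1$, the steps are as follows.

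1. Initialization: set $\rho=\varepsilon/2$ and $\ell=1$.
2. Set $\delta=2^{-\ell}$. Compute a $\delta$-certificate over $\mathcal X_i$, answering the query $u^k$ by
$$x^k=\mathrm{Solve}_{i-1}((u^k,p),\delta),\qquad F^k=t_i(x^k)+\rho(u^k-c_i).$$
3. Form the average $\bar x=\sum_k\lambda_kx^k$ of the complete flow vectors.
4. If $G_i(\bar x)\le\varepsilon$, return $\bar x$. Otherwise, double $\ell$ and go to Step 2.

The method consists of calling $\mathrm{Solve}_m$, for which $p$ is empty. One execution of Steps 2 and 3 is called a *pass*. The term in $\rho$ forces the weighted queries to cluster, and convexity then allows their reactions to be averaged.

**Remark 3.4.** Any single-class code that achieves $g_1\le\varepsilon$ can serve as $\mathrm{Solve}_1$. A certificate is also obtained from $\lceil4/\delta^2\rceil$ steps $u^{k+1}=\operatorname{Proj}_{\mathcal X_i}(u^k-\delta F^k/4)$ with equal weights, by the usual regret estimate. Part (1) of Theorem 3.7 holds for these variants.

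**Lemma 3.5.** *Let $t$ be nested monotone, and let Definition 2.3 hold for the index $i$. The average produced by a pass of $\mathrm{Solve}_i$ satisfies*
$$G_i(\bar x)\le\rho+\delta+3\psi(2r+\eta), \tag{6}$$
*where*
$$r=\left(\frac{\delta+2\psi(\omega(\delta))}{\rho}\right)^{1/3},\qquad\eta=\omega(\delta+\psi(r)).$$

**Proof.** We may assume $r<1$, since $G_i\le1$. Apply Carathéodory's theorem to the vectors $(x^k,F^k,\langle F^k,u^k\rangle)$, of dimension at most $2n+1$. It allows us to assume that there are at most $2n+2$ indices $k$, without changing $\bar x$ or (4).

Put $\bar u=\bar x_i$ and $V=\sum_k\lambda_k\|u^k-\bar u\|^2$. By Lemma 3.2 and by (4) with $y=\bar u$,
$$2\rho V-4\psi(\omega(\delta))\le\sum_{k,l}\lambda_k\lambda_l\langle F^k-F^l,u^k-u^l\rangle=2\sum_k\lambda_k\langle F^k,u^k-\bar u\rangle\le2\delta.$$
Hence $V\le r^3$. Call $k$ *near* if $\|u^k-\bar u\|\le r$. The other indices have total weight at most $r$, so a near index $k_0$ exists.

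Define $\hat x^k=(x^k_{<i},\bar u,p)$ if $k$ is near, and $\hat x^k=\hat x^{k_0}$ otherwise. These points form a bundle of type $(i,i)$ with defect at most $\delta+\psi(r)$. Consequently, there are points $z^k$, all in one reaction set $R_{i-1}(p')$, with $\|z^k-\hat x^k\|\le\eta$. For near indices, $\|z^k-x^k\|\le r+\eta$. The average $\bar z=\sum_k\lambda_kz^k$ therefore satisfies $\|\bar z-\bar x\|\le2r+\eta$.

By Definition 2.3, $\bar z\in R_{i-1}(p')$, so that $G_i(\bar z)=g_i(\bar z)$. Moreover, for every $y\in\mathcal X_i$,
$$\begin{aligned}
\langle t_i(\bar z),\bar z_i-y\rangle&\le\sum_k\lambda_k\langle t_i(z^k),z_i^k-y\rangle\\
&\le\sum_k\lambda_k\langle t_i(x^k),u^k-y\rangle+\psi(r+\eta)+2r\\
&\le\delta+\rho+\psi(r+\eta)+2r.
\end{aligned}$$
The second line treats the near indices and the others separately. The third uses (4) and $|\langle u^k-c_i,u^k-y\rangle|\le1$. Finally, $G_i(\bar x)\le G_i(\bar z)+\psi(2r+\eta)$ and $2r\le\psi(2r+\eta)$, which gives (6). □

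Rates will be obtained under the *Hölder error bound*
$$\psi(\tau)\le K\tau^\theta,\qquad\omega(\tau)\le K\tau^\theta\qquad(0\le\tau\le1), \tag{7}$$
where $K\ge1$ and $0<\theta\le1$.

**Proposition 3.6.** *Bound (7) holds in each of the following cases.*

(a) *The sets $\mathcal X_i$ and the operator $t$ are semialgebraic.*

(b) *The operator $t$ is Lipschitz with constant $L\ge1$, and for each $i<m$ the left side of (2) is at least $\mu\|x_i-x_i'\|^q$, where $0<\mu\le1$ and $q\ge2$. In this case $\theta$ depends only on $m$ and $q$, and $K$ is polynomial in $L/\mu$ for fixed $m$.*

**Proof.** (a) We use the Łojasiewicz inequality (Bochnak et al. 1998, Corollary 2.6.7). If $f,f'\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $f'$ vanishes wherever $f$ does, then $f'\le Kf^\theta$ for some $K,\theta>0$. Apply it to $\|x-x'\|$ and $\|t(x)-t(x')\|$. Apply it also to the defect of a bundle and its distance to the bundles of defect zero, which are semialgebraic by quantifier elimination.

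(b) Here $\psi(r)\le2Lr$. We show by induction on $i<m$ that
$$\|x-z\|\le K_iG_i(x)^{\theta_i}\qquad\text{for }x\in\mathcal X,\ z\in R_i(x_{>i}),$$
starting from $K_0=\theta_0=1$. Write $G=G_i(x)$ and $d=\|x_i-z_i\|$, and take $x'\in R_{i-1}(x_{\ge i})$. The induction hypothesis bounds $\|x-x'\|$, and therefore
$$\mu d^q\le\langle t_i(x')-t_i(z),x_i-z_i\rangle\le g_i(x')\le3LK_{i-1}G^{\theta_{i-1}}.$$
Applying the induction hypothesis to the point $(x_{<i},z_{\ge i})$ gives
$$\|x-z\|\le d+K_{i-1}(G+2Ld)^{\theta_{i-1}}.$$
We may thus take $\theta_i=\theta_{i-1}^2/q$ and $K_i=12L^2K_{i-1}^2/\mu$. To bound $\omega$, replace each point $x^k$ of a bundle of type $(i,j)$ by a point of $R_{i-1}(x^k_{\ge i})$. □

**Theorem 3.7.** *Under Assumption 2.1, let $t$ be nested monotone with convex reactions, and let $m\ge1$ be arbitrary.*

(1) *For every $\varepsilon\in(0,1/2]$, the nested averaging method stops and returns a point with $G_m\le\varepsilon$. As $\varepsilon\downarrow0$, the distance from this point to the set of equilibria tends to zero. In particular, the outputs converge if the equilibrium is unique, and their arc flows converge if the equilibrium arc flows are unique.*

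(2) *If (7) holds, the number of evaluations of $t$ is at most*
$$\left(C\theta^{-5}\right)^{m(m+1)/2}\,n_1\cdots n_m\,\bigl(\log_2(K/\varepsilon)\bigr)^m, \tag{8}$$
*where $C$ is an absolute constant. The method does not need to know $K$ or $\theta$.*

**Proof.** (1) Suppose that $\mathrm{Solve}_{i-1}$ always stops. Then each pass of $\mathrm{Solve}_i$ is finite. For fixed $\rho$, both $r$ and $\eta$ tend to zero with $\delta$, so the right side of (6) tends to $\varepsilon/2$. The test in Step 4 is therefore eventually met. By induction, $\mathrm{Solve}_m$ stops. Every cluster point of its outputs as $\varepsilon\downarrow0$ has $G_m=0$, and compactness gives the remaining assertions.

(2) Put $\varphi(a)=(a/K)^{1/\theta}$ for $0<a\le1$. Then $\varphi(a)\le a$, and both $\psi$ and $\omega$ are at most $a$ on $[0,\varphi(a)]$. For a call with tolerance $\varepsilon$, define
$$e_1=\varphi(\varepsilon/12),\quad e_2=\varphi(e_1/3),\quad e_3=\varphi(e_2/2),\quad e_4=\varepsilon e_3^3/6,\quad\delta_*=\varphi(\varphi(e_4)).$$
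Suppose that $\delta\le\delta_*$. Then $\delta+2\psi(\omega(\delta))\le3e_4=\rho e_3^3$, so $r\le e_3$. It follows that $\delta+\psi(r)\le e_2$, that $\eta\le e_1/3$, and that $2r+\eta\le e_1$. By (6),
$$G_i(\bar x)\le\varepsilon/2+\varepsilon/12+\varepsilon/4<\varepsilon,$$
and the call stops.

Write $\Lambda(a)=\log_2(K/a)$. The definition of $\delta_*$ applies $\varphi$ five times, so $\Lambda(\delta_*)=O(\theta^{-5}\Lambda(\varepsilon))$. Since $\ell$ is doubled between passes, every $\delta$ used in the call satisfies $\Lambda(\delta)\le\Gamma\Lambda(\varepsilon)$, where $\Gamma=C'\theta^{-5}$ and $C'$ is absolute. This bound does not depend on $p$. Hence, if $\varepsilon$ is now the outermost tolerance, all values of $\ell$ used at level $i$ are at most
$$\ell_i=\Gamma^{m-i+1}\Lambda(\varepsilon).$$

By Lemma 3.3, a pass and its test comprise at most $5n_i\ell$ queries and tests. A call at level $i$ thus comprises at most $10n_i\ell_i$ of them. If $T_i$ is the largest number of evaluations made within such a call, then $T_0=0$ and $T_i+1\le11n_i\ell_i(T_{i-1}+1)$. Multiplying these inequalities gives (8). □

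**Remark 3.8.** Under the hypotheses of Theorem 3.11 of Marcotte and Wynter, (8) becomes $O(n_1n_2\log^2(L/(\mu\varepsilon)))$, where $\mu$ is the modulus of Class 1 alone. The same bound holds for any nested monotone two-class problem with Lipschitz costs in which, in terms of arc flows,
$$t_{1a}(x)=\alpha_a+\beta_a(x_{1a}+\gamma_ax_{2a})^4,\qquad\beta_a>0,\quad\gamma_a\ge0.$$
These familiar costs need not be strongly monotone, but Proposition 3.6(b) applies with $q=5$ and $\mu=\min\{1,n_1^{-3/2}\min_a\beta_a\}$.

## 4. A Stronger Conclusion: Exact Equilibria for Piecewise Affine Costs

Bound (8) counts only cost evaluations. We now count all bit operations. Let $\mathcal X_i=\{x_i:A_ix_i\le b_i\}$ be rational polytopes. Let $t$ be given by a list of gates, each of which is one of the following:

- a coordinate of $x$ or a rational constant;
- a rational multiple of an earlier gate;
- the sum or the maximum of two earlier gates.

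We call such costs *piecewise affine*, and denote by $s$ the binary size of the input. The costs can be evaluated in polynomial time and have a Lipschitz constant $2^{\operatorname{poly}(s)}$. The normalization in Assumption 2.1 increases $s$ only polynomially.

**Lemma 4.1.** *There is a polynomial $P$ with the following properties.*

(1) *Bound (7) holds with $\theta=1/2$ and $K=2^{P(s)}$.*

(2) *From any rational $x\in\mathcal X$ with $G_m(x)\le2^{-P(s)}$, an exact equilibrium can be computed in time polynomial in $s$ and the size of $x$.*

**Proof.** Let $G_h(x)\le\tau$. By linear programming duality, for each $j\le h$ there is $\pi_j\ge0$ with
$$A_j^{\mathsf T}\pi_j=-t_j(x),\qquad\langle\pi_j,b_j-A_jx_j\rangle=g_j(x)\le\tau.$$
In each row, mark the smaller of the multiplier and the slack. It is at most $\sqrt\tau$. At each maximum gate, select an input that attains the maximum.

Now regard the flows, the gate values and the multipliers as unknowns. Let $\Sigma(\zeta)$ be the linear system consisting of

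- the constraints of $\mathcal X$;
- the gate equations, where a maximum gate equals its selected input and is at least its other input;
- the conditions $\pi_j\ge0$ and $A_j^{\mathsf T}\pi_j=-t_j$ for $j\le h$;
- an upper bound $\zeta$ on each marked quantity.

The given point solves $\Sigma(\sqrt\tau)$. By complementary slackness, every solution of $\Sigma(0)$ has $G_h=0$.

For a bundle of type $(i,j)$ and defect at most $\tau$, take $h=i-1$. Combine the systems of its $2n+2$ points, and add the equations stating that their components $x_{\ge j}$ agree. The resulting system, again denoted $\Sigma(\zeta)$, has size polynomial in $s$. The least $\zeta\ge0$ for which it is feasible is the value of a linear program. It is therefore either zero or greater than $2^{-P_1(s)}$, for some polynomial $P_1$.

If $\sqrt\tau\le2^{-P_1(s)}$, it follows that $\Sigma(0)$ is feasible. Hoffman's bound, with its constant estimated by subdeterminants (Schrijver 1986, Theorem 10.5), then places every solution of $\Sigma(\sqrt\tau)$ within $2^{\operatorname{poly}(s)}\sqrt\tau$ of a solution of $\Sigma(0)$. If $\sqrt\tau>2^{-P_1(s)}$, we simply use $\omega(\tau)\le1\le2^{P_1(s)}\sqrt\tau$. Together with the Lipschitz bound on $t$, this proves (1).

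For (2), build the system for the single point $x$ with $h=m$, finding the multipliers by linear programming. For $P$ large enough, the same argument shows that $\Sigma(0)$ is feasible. Any of its solutions gives an equilibrium. □

**Lemma 4.2.** *For a rational polytope $\mathcal X_i$ and rational answers of norm at most 2, a $\delta$-certificate can be computed with queries whose number and size are polynomial in $s$ and $\log(1/\delta)$. The remaining work is polynomial in these quantities and the size of the answers.*

**Proof.** Choose rational affine coordinates on the affine hull of $\mathcal X_i$, of dimension $d$. In these coordinates, $\mathcal X_i$ lies in a ball of radius $R=2^{\operatorname{poly}(s)}$ and has volume at least $2^{-\operatorname{poly}(s)}$.

We use the central-cut ellipsoid method in rounded arithmetic (Grötschel et al. 1988, Theorem 3.2.1). Given $v>0$, it makes cuts through rational centers, whose number and size are polynomial in $d$, $\log R$ and $\log(1/v)$. It ends with an ellipsoid of volume at most $v$ that contains every point of the initial ball satisfying all the cuts.

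At a center outside $\mathcal X_i$, cut with a violated constraint. At a center in $\mathcal X_i$, make a query and proceed as in Lemma 3.3. With $v=2^{-\operatorname{poly}(s)}(\delta/2)^d$ small enough, the set $Q$ of points of $\mathcal X_i$ satisfying all the cuts obeys (5). A certificate therefore exists. After the maximization over $y$ in (4) is dualized, its weights are found by linear programming. □

**Theorem 4.3.** *For every fixed $m$, an exact equilibrium of a nested monotone problem with convex reactions, piecewise affine costs and rational polytopes $\mathcal X_i$ can be computed in polynomial time.*

**Proof.** Run the nested averaging method with $\varepsilon=2^{-P(s)}$, using rational points $c_i$ of polynomial size and the certificates of Lemma 4.2. Lemma 3.5 does not depend on how a certificate is obtained. Hence, by Lemma 4.1(1) and the proof of Theorem 3.7(2), all values of $\ell$ are polynomial in $s$.

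We claim that each call at level $i$ takes time polynomial in $s$ and the size of its argument $p$. This is clear for $i=0$. For $i\ge1$, the call makes polynomially many queries of polynomial size. By induction, each is answered in polynomial time, and so has an answer of polynomial size. The weights and the test in Step 4 require only linear programming. This proves the claim, since the depth $m$ is fixed. Lemma 4.1(2) converts the output into an exact equilibrium. □

**Remark 4.4.** Dependence on $m$ is likely to be difficult to remove. Consider $t(x)=Mx+b$ on a box, with $M$ a P-matrix and one class per coordinate. For distinct $x,x'$ as in (2), put $d=x-x'$. By (3), $d_j(Md)_j\le0$ for all $j\ne i$, so the P-property forces $d_i(Md)_i>0$. All classes are therefore strict. A running time polynomial in $m$ as well would thus solve the P-matrix linear complementarity problem in polynomial time, which to our knowledge remains open.

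## 5. A Weaker Assumption: Nonconvex Reactions

If convexity is not required at the last level, the flows of the last class can still be found. For two classes, the next result assumes nothing beyond continuity and nested monotonicity.

**Proposition 5.1.** *Let $t$ be nested monotone, and let Definition 2.3 hold for the indices $i<m$. Perform single passes at level $m$ with $\rho=\delta\downarrow0$. Every cluster point $u^*$ of the averages $\bar x_m$ is the class $m$ flow of an equilibrium.*

**Proof.** The inner calls stop, by the proof of Theorem 3.7(1). For $z\in E_{m-1}$, Lemma 3.2 and (4) give
$$\langle t_m(z),\bar x_m-z_m\rangle\le\delta+\rho+4\psi(\omega(\delta)).$$
Hence $\langle t_m(z),u^*-z_m\rangle\le0$ for all $z\in E_{m-1}$.

Let $z$ be an equilibrium of the problem in which $t_m(x)$ is replaced by $t_m(x)+x_m-u^*$. Then $z\in E_{m-1}$, and testing its last condition at $u^*$ yields
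$$\|z_m-u^*\|^2\le\langle t_m(z),u^*-z_m\rangle\le0.$$
Thus $z_m=u^*$, the added term vanishes, and $z$ is an equilibrium of the original problem. □

Recovering the flows of the other classes is a different matter. Recall that computing a Nash equilibrium of a bimatrix game is PPAD-complete (Chen et al. 2009).

**Theorem 5.2.** *Computing an exact equilibrium is PPAD-hard for each of the following families of nested monotone problems.*

(1) *There are three classes, the costs are affine, and Classes 1 and 3 are strong. Hardness persists on networks in which each class is confined to its own subnetwork, and each arc cost is affine, with nonnegative coefficients, in the class flows on that arc alone.*

(2) *There are two classes, the costs are piecewise affine, Class 2 is strong, and the reaction sets of Class 1 are convex.*

**Proof.** We first reduce a bimatrix game to an affine variational inequality on a cube. Let the payoff matrices $U$ and $W$ be positive, and use the symmetrization of Gale et al. (1950),
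$$S=\begin{pmatrix}0&U\\W^{\mathsf T}&0\end{pmatrix},$$
of order $N$. In a symmetric equilibrium of $S$ both halves are nonzero, and after normalization they form an equilibrium of $(U,W)$.

Let $M=\kappa\mathbf 1\mathbf 1^{\mathsf T}-S$, with $\kappa$ such that all entries of $M$ are at least 1. Suppose that $\zeta$ solves the variational inequality for $M\zeta-\mathbf 1$ on $[0,2]^N$. No coordinate of $\zeta$ equals 2, since its cost would then be positive. Thus $M\zeta\ge\mathbf 1$, with equality on the support of $\zeta$. It follows that $\zeta\neq0$ and that a multiple of $\zeta$ is a symmetric equilibrium of $S$. After a translation, it suffices to solve the variational inequality for $F(z)=Mz+f$ on $[-1,1]^N$, where $f=M\mathbf 1-\mathbf 1$.

Put $\gamma=(6\|M\|_\infty+2\|f\|_\infty)^{-1}$ and $h(v)=\gamma(I-\gamma M)^{-1}F(v)$. Then $h$ is affine, and
$$h(v)=\gamma F(v+h(v)),\qquad\|h(v)\|_\infty\le1\quad\text{for }v\in[-3,3]^N. \tag{9}$$
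Let $\Pi_k$ denote the projection onto $[-k,k]^N$, and define on $[-3,3]^N$
$$\Phi(v)=\Pi_2(v+h(v))-\Pi_1(v).$$
This map has two properties.

(i) *We have $|\Phi_j(v)|\le1$, and $\Phi_j(v)=\pm1$ when $v_j=\pm3$.* Indeed, $\Phi_j=h_j$ when $|v_j|\le1$. When $v_j\ge1$, the second term equals 1, while the first lies in $[0,2]$ and equals 2 if $v_j=3$. The case $v_j\le-1$ is symmetric.

(ii) *If $\Phi(v)=0$, then $z=\Pi_1(v)$ solves the variational inequality for $F$.* Indeed, $\Pi_2(v+h(v))=z$ is interior to $[-2,2]^N$, so $v+h(v)=z$. By (9), $\gamma F(z)=z-v$. The projection inequality $\langle z-v,y-z\rangle\ge0$ for $y\in[-1,1]^N$ is then the required condition.

To prove (1), consider the following problem.

| Class | Variables | Cost |
|---|---|---|
| 1 | $(a,b)\in[-2,2]^N\times[-1,1]^N$ | $(a-v-h(v),\ b-v)$ |
| 2 | $v\in[-3,3]^N$ | $-w$ |
| 3 | $w\in[-1,1]^N$ | $a-b+w$ |

Class 1 is strong, and its reaction is $a=\Pi_2(v+h(v))$, $b=\Pi_1(v)$. Class 2 satisfies (2) with equality. On $E_2$ we have $v_j=3\operatorname{sign}w_j$ whenever $w_j\ne0$. By (i), $a-b=\Phi(v)$ is therefore a subgradient of $\|\cdot\|_1$ at $w$. Subgradients are monotone, so Class 3 is strong.

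At an equilibrium, $w_j>0$ would give this variable the positive cost $1+w_j$, which forces $w_j=-1$. The case $w_j<0$ is excluded in the same way. So $w=0$, which is an interior point, and its cost $\Phi(v)$ must vanish. By (ii), the equilibrium solves the game.

We next realize this problem on a network. Represent each scalar variable $\xi\in[-k,k]$ by an OD pair of its class, with demand $2k$ and two routes carrying $k+\xi$ and $k-\xi$. Its cost $t_\xi$ in the table involves only a constant, $\xi$ itself, and variables of other classes. These terms are produced as follows.

- For the term $\xi$, if present, place on the first route a private arc whose cost equals its flow.
- For a term $c\xi'$, create an arc shared by the first route of $\xi$ and by one route of $\xi'$, namely the first if $c>0$ and the second if $c<0$. On this arc the class of $\xi$ pays $|c|$ times the flow of the class of $\xi'$, and the latter class pays nothing.
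- Place a private arc of nonnegative constant cost on each route, so that the first route costs exactly $t_\xi$ more than the second.

Give all these arcs distinct endpoints, and join the arcs of each route in series by private arcs of zero cost. Confine each class to the arcs of its routes. Routes of one class share no interior node, so no other routes are available. The arc flows are an injective affine function of the variables, and the products in (1) and (2) are unchanged. This proves (1).

To prove (2), give Class 1 the variable $v\in[-3,3]^N$ with cost $-w$. Give Class 2 the variable $w\in[-1,1]^N$ with cost $\Phi(v)+w$. The reaction sets of Class 1 are boxes. The preceding argument shows that Class 2 is strong and that every equilibrium satisfies $\Phi(v)=0$. □

In family (1) the functions in Definition 2.3 are affine, and in family (2) the reaction sets are convex. Neither of the two conditions can therefore be deleted from Theorem 4.3 unless PPAD is solvable in polynomial time. By Lemma 4.1(2), the same applies to finding a point with $G_m\le\varepsilon$ in time polynomial in $s$ and $\log(1/\varepsilon)$.

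**Corollary 5.3.** *Fix $m$ and a set $I\subseteq\{1,\dots,m\}$. Consider affine nested monotone problems on rational polytopes in which the classes of $I$ are strict. An exact equilibrium is computable in polynomial time if $I\supseteq\{2,\dots,m-1\}$. Otherwise, computing one is PPAD-hard.*

**Proof.** The first statement follows from Proposition 2.4(c) and Theorem 4.3. For the second, choose $j\notin I$ with $1<j<m$. Put the three classes of Theorem 5.2(1) in positions $1$, $j$ and $m$. In every other position $i$, put an independent class with $\mathcal X_i=[-1,1]$ and $t_i(x)=x_i$. The resulting problem is nested monotone, and all classes other than $j$ are strong. □

## 6. Conclusions

Nested monotone equilibrium problems can be solved without strong monotonicity, differentiability or unique reactions, provided that the reactions are convex. This extends the scope of the convergence theorem of Marcotte and Wynter, by means of a different algorithm, and adds a polylogarithmic evaluation bound under a Hölder error bound. For affine costs and a fixed number of classes, Corollary 5.3 determines which classes must be strictly monotone for polynomial solvability, assuming that PPAD is intractable.

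The constants in our bounds are large and grow quickly with $m$, and we make no claim about performance in practice. It remains to be seen whether the exponent $m$ of the logarithm in (8) can be lowered, and whether the variant of Remark 3.4 is effective on real networks.

## References

Anagnostides, I., G. Farina, T. Sandholm, B. H. Zhang. 2025. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

Bochnak, J., M. Coste, M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer, Berlin.

Chandak, S. 2025. Non-expansive mappings in two-time-scale stochastic approximation: Finite-time analysis. arXiv:2501.10806.

Chen, X., X. Deng, S.-H. Teng. 2009. Settling the complexity of computing two-player Nash equilibria. *J. ACM* **56**(3) Article 14.

Cohen, G., F. Chaplais. 1988. Nested monotony for variational inequalities over product of spaces and convergence of iterative algorithms. *J. Optim. Theory Appl.* **59** 369–390.

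Dafermos, S. 1980. Traffic equilibrium and variational inequalities. *Transportation Sci.* **14** 42–54.

Fearnley, J., S. Gordon, R. Mehta, R. Savani. 2020. Unique end of potential line. *J. Comput. System Sci.* **114** 1–35.

Gale, D., H. W. Kuhn, A. W. Tucker. 1950. On symmetric games. *Contributions to the Theory of Games*, Vol. I. Princeton University Press, Princeton, NJ, 81–87.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

Grünbaum, B. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* **10** 1257–1261.

Hartman, P., G. Stampacchia. 1966. On some non-linear elliptic differential-functional equations. *Acta Math.* **115** 271–310.

Lüthi, H.-J. 1985. On the solution of variational inequalities by the ellipsoid method. *Math. Oper. Res.* **10** 515–522.

Marcotte, P., L. Wynter. 2004. A new look at the multiclass network equilibrium problem. *Transportation Sci.* **38** 282–292.

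Meunier, F., T. Pradeau. 2014. Computing solutions of the multiclass network equilibrium problem with affine cost functions. arXiv:1412.6496.

Nemirovski, A., S. Onn, U. G. Rothblum. 2010. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* **35** 52–78.

Papadimitriou, C. H., T. Roughgarden. 2008. Computing correlated equilibria in multi-player games. *J. ACM* **55**(3) Article 14.

Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley, Chichester, U.K.

Shen, H., T. Chen. 2022. A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414.

Smith, M. J. 1979. The existence, uniqueness and stability of traffic equilibria. *Transportation Res.* **13B** 295–304.

Zeng, S., T. T. Doan. 2024. Accelerated multi-time-scale stochastic approximation: Optimal complexity and applications in reinforcement learning and multi-agent games. arXiv:2409.07767.

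Zhang, B. H., I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm. 2025. Expected variational inequalities. arXiv:2502.18605.
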